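\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Feas}{\mathcal{P}}
\newcommand{\OPT}{R^{OPT}(\mathcal{D})}

\begin{document}
\title{Near-Optimal Multi-Dimensional Mechanisms from a Single VCG Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the main theorem of Daskalakis and Weinberg on {\em optimal multi-dimensional mechanism design}. The theorem concerns independent bidders who are additive up to a demand constraint and have item values in $[0,1]$. For every fixed $\epsilon>0$, it provides a polynomial-time, exactly Bayesian incentive compatible mechanism with nearly optimal revenue in two settings. With a constant number of items and i.i.d.\ bidders, the additive loss is $\epsilon$. With a constant number of bidders and item-symmetric distributions, it is $\epsilon$ times the largest demand.

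One mechanism handles both settings, using only samples from the distributions. It hides the bid profile among polynomially many overlapping sampled profiles, solves a linear program in which the bids occur only in the objective, and charges VCG payments. Its revenue guarantee follows from one upper and one lower bound on the value of the program. The proof needs no approximately truthful intermediate mechanism, no $\epsilon$-BIC to BIC transformation, no monotonicity theorem and no characterization of feasible reduced forms.
\end{abstract}

\section{Introduction}\label{sec:intro}

How much machinery does a seller need in order to auction several items for nearly the best possible revenue? Suppose that she knows the distribution of each buyer's values, and wants a {\em Bayesian incentive compatible} (BIC) mechanism: one in which honest bidding maximizes each buyer's expected utility when the others bid honestly. For one item, Myerson~\cite{Myerson} gives a closed-form answer. For several items, the optimum solves a linear program with variables for every profile of values. That program is exponentially large for discrete distributions and infinite for continuous ones.

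Daskalakis and Weinberg~\cite{DW} obtained polynomial-time approximation schemes (PTASs) for the two cases below. In both, a bidder's values for different items may be correlated.

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf The BIC $k$-items problem.} There are $k$ items and $m$ bidders. Each bidder is additive up to demand $C$ and independently draws her value vector from the same distribution $\F$. Find a BIC, individually rational, possibly randomized mechanism of maximum expected revenue.
\end{minipage}}

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf The BIC $k$-bidders problem.} There are $n$ items and $k$ bidders. Bidder $i$ is additive up to demand $C_i$ and independently draws her value vector from a distribution $\F_i$ that is {\em item-symmetric}, i.e.\ invariant under permutations of the items. The goal is the same.
\end{minipage}}

\medskip Their proof has five stages. It symmetrizes mechanisms, proves that symmetric mechanisms are strongly monotone, derives a compressed linear program for each problem, and discretizes the values. Discretization leaves only approximate incentive compatibility ($\epsilon$-BIC). The last stage restores exact incentives by adapting the replica--surrogate matching of Hartline, Kleinberg and Malekian~\cite{HKM} (see also Bei and Huang~\cite{BH}).

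Later work generalized these stages. Cai, Daskalakis and Weinberg~\cite{CDW1,CDW2} optimize over interim allocation rules by means of separation oracles, which removes the need for identical bidders. Rubinstein and Weinberg~\cite{RW} extend the repair of incentives to more general valuations. Cai, Oikonomou, Velegkas and Zhao~\cite{COVZ} make the repair efficient when interim allocations can only be sampled, using the Bernoulli factories of Dughmi, Hartline, Kleinberg and Niazadeh~\cite{DHKN}. For continuous values, these routes still solve a discretized problem first and repair its solution afterwards. Exact optima are known for special distributions, such as additive bidders with i.i.d.\ uniform values~\cite{Yin}, but exact optimization is \#P-hard already for one additive bidder with i.i.d.\ values~\cite{LLW}.

We prove the main theorem of~\cite{DW} with a mechanism that is exactly BIC from the outset.

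\begin{theorem}[Additive approximation; Theorem 1 of~\cite{DW}]\label{thm:main}
Fix $k$, and let $\epsilon\in(0,1)$. If $\F$ is supported in $[0,1]^k$, the BIC $k$-items problem has a PTAS with additive error $\epsilon$. If every $\F_i$ is supported in $[0,1]^n$, the BIC $k$-bidders problem has a PTAS with additive error $\epsilon\cdot\max_i C_i$.
\end{theorem}

\begin{remark}\label{rem:main}\normalfont Our proof gives Theorem~\ref{thm:main} in the following form.
\begin{itemize}
\item The mechanism is exactly BIC, and it respects supply and demand with probability $1$. It is ex-interim individually rational, and can be made ex-post individually rational at no cost in revenue (App~\ref{app:expost}).
\item The running time is polynomial in $m$ and $1/\epsilon$ for $k$ items, and is $(n+1)^{O(k^2/\epsilon^2)}$ for $k$ bidders. It does not depend on the size of the supports, which may be infinite.
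\item Only sample access to the distributions is needed (App~\ref{app:input}). As in~\cite{DW}, the mechanism draws samples when it is run, and utilities and revenue are expectations that include these draws.
\item The paper~\cite{DW} contains further results, on budgets, dominant strategies, exact optimality for constant-size marginal supports, and unbounded distributions with monotone hazard rate. We do not reprove those.
\end{itemize}
\end{remark}

Several of our ingredients are borrowed. Hiding a bidder among replicas of herself, and the count of unpaired samples in Lemma~\ref{lem:upper}, come from~\cite{HKM}. Dughmi and Xu~\cite{DX} plant the realized input among samples and solve a linear program on the result, to obtain approximately incentive compatible signaling schemes. Sampled profiles stand in for the prior in~\cite{CDW2}. Discounting prices by a factor $1-\eta$ is an idea attributed to Nisan in~\cite{CHK}, and our two bounds parallel the two inequalities in its single-bidder analysis (see~\cite[Lemma 3.4]{RW}). Our objective is also related to the revenue-minus-regret training objective of~\cite{DFNPR}. From~\cite{DW} we take the counting of rounded types up to symmetry, the averaging over permutations, and the ex-post payment rule.

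What we have not found in earlier work are the two ideas of Sec~\ref{sec:overview}: a pattern of overlapping profiles that makes interim allocations exactly computable, and a revenue program that is itself a VCG auction.

Sec~\ref{sec:prelim} fixes notation, and Sec~\ref{sec:overview} explains the approach and states the general result behind Theorem~\ref{thm:main}. The whole proof is in Secs~\ref{sec:mech} and~\ref{sec:revenue}. It relies only on elementary probability, Bertrand's postulate and standard facts of linear programming.

\section{Preliminaries and notation}\label{sec:prelim}

There are $m$ bidders and $n$ items. The {\em type} of bidder $i$ is her vector of item values, drawn independently from a distribution $\D_i$ on $[0,1]^n$. We write $\D=\times_i\D_i$. Her demand $C_i$ is a positive integer. An {\em allocation} gives each item to at most one bidder, and gives bidder $i$ at most $C_i$ items. It therefore awards at most
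$$T=\min\Big\{n,\ \sum_i C_i\Big\}$$
items in total. Bidders are risk-neutral, and a bidder's utility is the sum of her values for the items she receives, minus her payment.

Let $\Feas$ be the polytope of non-negative $m\times n$ matrices $\phi$ in which every column sums to at most $1$ and the $i$-th row $\phi_i$ sums to at most $C_i$. We use the following form of the Birkhoff--von Neumann theorem, which holds because these constraints are totally unimodular (see~\cite{Schrijver}).

\begin{fact}\label{fact:bvn}
$\Feas$ is the set of matrices of marginal probabilities of lotteries over allocations. Given a rational $\phi\in\Feas$, a lottery with marginals $\phi$ can be computed in polynomial time.
\end{fact}

A mechanism maps reported types to a random allocation and payments. Suppose that bidder $i$ reports $w$ and the others report truthfully. We write $\pi_i(w)\in[0,1]^n$ for her probabilities of receiving the items, and $p_i(w)$ for her expected payment. Both are averaged over the other bidders' types and the coins of the mechanism. Her utility from truthfully reporting $v$ is $u_i(v)=v\cdot\pi_i(v)-p_i(v)$.

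\begin{definition}[BIC, IR]
A mechanism is {\em BIC} if $u_i(v)\ge v\cdot\pi_i(w)-p_i(w)$ for all $i$ and all $v,w$ in the support of $\D_i$. It is {\em (ex-interim) individually rational}, or {\em IR}, if $u_i(v)\ge0$ for all such $i$ and $v$.
\end{definition}

Our mechanism will satisfy both conditions on all of $[0,1]^n$. Let $R^M(\D)$ be the expected revenue of $M$ under truthful play, and let $\OPT$ be its supremum over BIC and IR mechanisms. Individual rationality implies $\OPT\le T$.

To treat both problems together, let the items be partitioned into $\kappa$ known {\em kinds}. Let $G$ be the group of item permutations that map each kind to itself. It acts on vectors by permuting coordinates. We say that $\D$ is {\em $G$-symmetric} if every $\D_i$ is invariant under $G$. In the $k$-items problem each item is its own kind, so the condition is vacuous. In the $k$-bidders problem there is one kind.

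\section{Overview of our Approach}\label{sec:overview}

{\bf The Obstacle.} It is natural to sample some types and solve the revenue-maximization program on the sample. Two things then spoil exact incentives. The interim allocations of the program only estimate the true ones. Also, a real bidder's type is typically not in the sample, and if we add it, her report changes the constraints of the program. We remove these problems one at a time.

\medskip\noindent{\bf Idea 1:} {\em Interim Allocations as Short Averages.} Give each bidder $r$ slots, each holding a type. Out of the $r^m$ ways to choose one slot per bidder, keep only $r^2$, namely the lines over the field $\Z_r$. Write the real bids along a random line and fill the other slots with samples. If her opponents are truthful, then from a bidder's point of view the real line is equally likely to be any of the $r$ lines through her slot. Her expected allocation is therefore {\em exactly} an average of $r$ terms. These lines share no other slot, so they also present her with $r$ independent sets of opponents. This is enough to imitate the interim allocations of any mechanism.

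\medskip\noindent{\bf Idea 2:} {\em Revenue as a VCG Objective.} Value equals price plus utility, so every mechanism satisfies, for each $\eta>0$,
$$\E\big[v\cdot\pi_i(v)-(1-\eta)p_i(v)-u_i(v)\big]=\eta\,\E[p_i(v)].$$
We maximize the left side, treating $\pi$, $p$ and $u$ as separate variables linked by the incentive constraints
$$u_i(s)+p_i(v)\ge s\cdot\pi_i(v).$$
In such a constraint $s$ is a coefficient, whereas $v$ only names the variables. We let $v$ range over the slots and $s$ over a second, independent sample. The bids then occur only in the objective, where they appear as welfare. VCG payments make such a program exactly truthful.

\medskip The result is the following theorem. It does not require identical bidders, a generality that is also available by the methods of~\cite{CDW1,CDW2,COVZ}.

\begin{theorem}\label{thm:general}
Let $\D=\times_i\D_i$ be $G$-symmetric, with each $\D_i$ supported in $[0,1]^n$. Let $1/\eta\ge2$ be an integer, and put
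$$q=\eta^{-2},\qquad \beta=\min\big\{(q+1)^n,\ (n+1)^{\kappa(q+1)}\big\}.$$
There is a BIC and IR mechanism $M$ with $R^M(\D)\ge\OPT-3\eta T$. It uses only samples from the $\D_i$, and runs in time polynomial in $m$, $n$, $1/\eta$ and $\beta$.
\end{theorem}

\section{A Truthful Mechanism for General Distributions}\label{sec:mech}

Let $\lfloor v\rfloor$ denote $v$ with each coordinate rounded down to a multiple of $1/q$. Let $r$ be the smallest prime with
\begin{equation}\label{eq:r}
r\ge 4m^2n^2q^2\beta .
\end{equation}
A {\em slot} is a pair $(i,a)$ with $i\in\{1,\dots,m\}$ and $a\in\Z_r$. A {\em line} is one of the $r^2$ functions $\ell(x)=c+dx$ on $\Z_r$, and it {\em passes through} the $m$ slots $(i,\ell(i))$. Each slot lies on exactly $r$ lines. Since $r>m$ is prime, two distinct lines share at most one slot.

\paragraph{Algorithm Phase 1: Hiding the Bids}
\begin{enumerate}
\item Choose a line $\ell^*$ uniformly at random. Put the report of each bidder $i$ in slot $(i,\ell^*(i))$.
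\item Fill every other slot $(i,a)$ with an independent sample from $\D_i$. Let $v_{ia}\in[0,1]^n$ denote the content of slot $(i,a)$, whether it is a report or a sample.
\item For each $i$ and each $b\in\Z_r$, draw a further independent sample $s_{ib}$ from $\D_i$. We call these samples {\em references}.
\end{enumerate}

\paragraph{Algorithm Phase 2: The Auction}
\begin{enumerate}
\item Solve the following linear program in the variables $\phi^\ell$, $\pi_{ia}$, $p_{ia}$ and $u_{ib}$. Use a fixed deterministic algorithm that is not told $\ell^*$.
\begin{align}
\text{maximize}\quad&\sum_{i,a}v_{ia}\cdot\pi_{ia}-(1-\eta)\sum_{i,a}p_{ia}-\sum_{i,b}u_{ib}\notag\\
\text{subject to}\quad&\phi^\ell\in\Feas,\qquad u_{ib}\ge0&&\text{for all }\ell,i,b,\notag\\
&\pi_{ia}=\frac1r\sum_{\ell:\,\ell(i)=a}\phi^\ell_i&&\text{for all }i,a,\label{eq:interim}\\
&u_{ib}+p_{ia}\ge\sigma(\lfloor s_{ib}\rfloor)\cdot\pi_{ia}&&\text{for all }i,a,b\text{ and }\sigma\in G.\label{eq:ref}
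\end{align}
\item Draw an allocation with marginals $\phi^{\ell^*}$, using Fact~\ref{fact:bvn}.
\item Let $V$ be the optimal value, and let $V_{-ia}$ be the optimal value when $v_{ia}$ is replaced by $0$. The {\em VCG payment} of slot $(i,a)$ is
\begin{equation}\label{eq:pay}
P_{ia}=V_{-ia}-\big(V-v_{ia}\cdot\pi_{ia}\big).
\end{equation}
Charge each bidder the VCG payment of her slot.
\end{enumerate}

Call this mechanism $M$. Its program has an optimum. Indeed, the zero solution is feasible. Also, \eqref{eq:ref} implies $u_{ib}+p_{ia}\ge0$, so $(1-\eta)p_{ia}+u_{ia}\ge0$, and the objective is at most $\sum_{i,a}v_{ia}\cdot\pi_{ia}\le mrn$.

\begin{lemma}\label{lem:bic}
$M$ is BIC and IR.
\end{lemma}

\begin{proof}
Fix bidder $i$, let the others be truthful, and put $a=\ell^*(i)$. Let $Z$ consist of $a$, the references, and the contents of all slots other than $(i,a)$. Given $\ell^*$, these references and contents are independent draws from their bidders' distributions. So the law of $Z$ given $\ell^*$ depends only on $\ell^*(i)$. Hence, given $Z$, the line $\ell^*$ is uniform among the $r$ lines through $(i,a)$.

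Condition on $Z$, which is independent of bidder $i$'s type and report. Her report $w$ now determines the program and its solution. By~\eqref{eq:interim}, her expected allocation is exactly $\pi_{ia}$. If her type is $v$, her expected utility is therefore
$$v\cdot\pi_{ia}-P_{ia}=\big[V-w\cdot\pi_{ia}+v\cdot\pi_{ia}\big]-V_{-ia}.$$
The bracket is the objective for the report $v$, evaluated at the solution chosen for the report $w$. Neither the feasible region nor $V_{-ia}$ depends on $w$. So the utility is maximized at $w=v$. There it equals $V-V_{-ia}$, which is non-negative because replacing $v_{ia}$ by $0$ cannot increase the objective at any feasible point. Averaging over $Z$ proves the lemma.
\end{proof}

\section{Near-Optimal Revenue: Proof of Theorems~\ref{thm:general} and~\ref{thm:main}}\label{sec:revenue}

From now on all bidders are truthful. The $v_{ia}$ and $s_{ib}$ are then independent draws from the respective $\D_i$, and they are independent of $\ell^*$. The symbols $\phi^\ell,\pi_{ia},p_{ia},u_{ib}$ refer to the optimal solution found by $M$. Define
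$$\rho=\frac1r\,\E\sum_{i,a}p_{ia}.$$
We show that $M$ earns nearly $\rho$, and that $\E[V]/r$ lies, up to small errors, between $\eta\OPT$ and $\eta\rho$.

\begin{lemma}\label{lem:pay}
$R^M(\D)\ge(1-\eta)\rho$.
\end{lemma}

\begin{proof}
Fix a slot $(i,a)$. In the optimal solution, set to zero $p_{ia}$, $\pi_{ia}$, and the row $\phi^\ell_i$ for every line $\ell$ through $(i,a)$. The result is feasible, since $u_{ib}\ge0$ for all $b$. Hence
$$V_{-ia}\ge V-v_{ia}\cdot\pi_{ia}+(1-\eta)p_{ia},$$
that is, $P_{ia}\ge(1-\eta)p_{ia}$. Each $\ell^*(i)$ is uniform and independent of the program, so $R^M(\D)=\frac1r\E\sum_{i,a}P_{ia}\ge(1-\eta)\rho$.
\end{proof}

\begin{lemma}\label{lem:lower}
$\E[V]/r\ge\eta\OPT-mn/\sqrt r$.
\end{lemma}

\begin{proof}
Let $M^*$ be any BIC and IR mechanism. Write $\phi^*(\cdot)\in\Feas$ for its marginals on a bid profile, and $\pi_i^*,p_i^*,u_i^*$ for its interim quantities.

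We may assume that $u_i^*(\sigma(v))=u_i^*(v)$ for all $\sigma\in G$. To arrange this, draw $\sigma\in G$ uniformly, apply it to every bid, run $M^*$, and apply $\sigma^{-1}$ to the allocation. Since $\D$ is $G$-symmetric, the revenue is unchanged, and type $v$ reporting $w$ obtains the average over $\sigma$ of $\sigma(v)\cdot\pi_i^*(\sigma(w))-p_i^*(\sigma(w))$. Each term is maximized at $w=v$, where it equals $u_i^*(\sigma(v))\ge0$. So the new mechanism is BIC and IR, and its truthful utilities are $G$-invariant.

Now run $M^*$ on every line. That is, put $\hat\phi^\ell=\phi^*(v_{1,\ell(1)},\dots,v_{m,\ell(m)})$, define $\hat\pi_{ia}$ from $\hat\phi$ by~\eqref{eq:interim}, and set
$$\Delta_{ia}=\|\hat\pi_{ia}-\pi_i^*(v_{ia})\|_1,\qquad \hat p_{ia}=p_i^*(v_{ia})+\Delta_{ia},\qquad \hat u_{ib}=u_i^*(s_{ib}).$$
This solution is almost surely feasible. We have $\hat u_{ib}\ge0$ because $M^*$ is IR. Because $M^*$ is BIC,
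$$\sigma(\lfloor s_{ib}\rfloor)\cdot\hat\pi_{ia}\ \le\ \sigma(s_{ib})\cdot\pi_i^*(v_{ia})+\Delta_{ia}\ \le\ u_i^*(\sigma(s_{ib}))+p_i^*(v_{ia})+\Delta_{ia}\ =\ \hat u_{ib}+\hat p_{ia}.$$

The $r$ lines through $(i,a)$ share no other slot. Thus, given $v_{ia}$, the vector $\hat\pi_{ia}$ is an average of $r$ independent vectors in $[0,1]^n$, each with mean $\pi_i^*(v_{ia})$. Each of its coordinates has conditional variance at most $1/r$, so $\E[\Delta_{ia}]\le n/\sqrt r$. Therefore, with $v\sim\D_i$,
\begin{align*}
\E\big[v_{ia}\cdot\hat\pi_{ia}-(1-\eta)\hat p_{ia}-\hat u_{ia}\big]
&\ge\E\big[v\cdot\pi_i^*(v)-(1-\eta)p_i^*(v)-u_i^*(v)\big]-n/\sqrt r\\
&=\eta\,\E[p_i^*(v)]-n/\sqrt r.
\end{align*}
Summing over the $mr$ slots gives $\E[V]/r\ge\eta R^{M^*}(\D)-mn/\sqrt r$. Take the supremum over $M^*$.
\end{proof}

\begin{lemma}\label{lem:upper}
$\E[V]/r\le\eta\rho+T/q+mn\sqrt{\beta/r}$.
\end{lemma}

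\begin{proof}
Say that $v$ and $s$ are in the same {\em class} if $\lfloor v\rfloor=\sigma(\lfloor s\rfloor)$ for some $\sigma\in G$. There are at most $\beta$ classes. Indeed, there are $(q+1)^n$ rounded vectors, and a class is also determined by how many items of each kind have each of the $q+1$ rounded values.

For each bidder $i$, pair her $r$ slots one-to-one with her $r$ references, forming as many pairs within a class as possible. Call the remaining pairs {\em bad}, and let $B_i$ be their number. Suppose that class $c$ has probability $f_c$ under $\D_i$, and contains $N_c$ of the $v_{ia}$ and $N_c'$ of the $s_{ib}$. Then $N_c-N_c'$ has mean $0$ and variance at most $2rf_c$. By Cauchy--Schwarz,
$$\E[B_i]=\frac12\sum_c\E|N_c-N_c'|\le\frac12\sum_c\sqrt{2rf_c}\le\sqrt{\beta r}.$$

If the pair $(v_{ia},s_{ib})$ is not bad, then~\eqref{eq:ref} gives
$$v_{ia}\cdot\pi_{ia}\le\lfloor v_{ia}\rfloor\cdot\pi_{ia}+\|\pi_{ia}\|_1/q\le u_{ib}+p_{ia}+\|\pi_{ia}\|_1/q.$$
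If it is bad, we still have $v_{ia}\cdot\pi_{ia}\le n\le u_{ib}+p_{ia}+n$. Add these inequalities over all pairs. Since $\sum_{i,a}\|\pi_{ia}\|_1=\frac1r\sum_\ell\sum_i\|\phi_i^\ell\|_1\le rT$, we obtain
$$V\le\eta\sum_{i,a}p_{ia}+\frac{rT}{q}+n\sum_iB_i .$$
Take expectations and divide by $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
$M$ is BIC and IR by Lemma~\ref{lem:bic}. By~\eqref{eq:r}, $2mn\sqrt{\beta/r}\le1/q\le T/q$. So Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
$$\eta\rho\ge\eta\OPT-2T/q=\eta\big(\OPT-2\eta T\big).$$
By Lemma~\ref{lem:pay} and $\OPT\le T$,
$$R^M(\D)\ge(1-\eta)\big(\OPT-2\eta T\big)\ge\OPT-3\eta T.$$

It remains to bound the running time. By Bertrand's postulate, $r\le8m^2n^2q^2\beta$. The mechanism draws fewer than $2r$ samples per bidder. It solves the program once for the allocation and once for each bidder's payment. The program has polynomial size, except for the quantifier over $\sigma$ in~\eqref{eq:ref}.

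To remove that quantifier, fix $i,a,b$ and write $g=\lfloor s_{ib}\rfloor$. The quantity $\max_{\sigma\in G}\sigma(g)\cdot\pi_{ia}$ is the value of an assignment problem. By linear programming duality for that problem, \eqref{eq:ref} holds for all $\sigma$ if and only if there are $y,z\in\mathbb{R}^n$ with
$$u_{ib}+p_{ia}\ge\sum_j(y_j+z_j),\qquad y_j+z_{j'}\ge g_j\,(\pi_{ia})_{j'}\quad\text{for all items $j,j'$ of the same kind}.$$
These are at most $n^2+1$ linear constraints for each of the $mr^2$ triples $(i,a,b)$. The resulting program has polynomial size, and so can be solved in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:general} with $\eta=1/\lceil3k/\epsilon\rceil$, so that $q=O(k^2/\epsilon^2)$ and the loss is at most $\epsilon T/k$.

In the $k$-items problem, let each item be its own kind. Then $T\le k$ and $\beta\le(q+1)^k$. The loss is at most $\epsilon$, and for fixed $k$ the time is polynomial in $m$ and $1/\epsilon$.

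In the $k$-bidders problem, let all items be of one kind. Then $T\le k\max_iC_i$ and $\beta\le(n+1)^{q+1}$. The loss is at most $\epsilon\max_iC_i$, and the time is $(n+1)^{O(k^2/\epsilon^2)}$.
\end{proof}

\appendix

\section{Input Distribution Model}\label{app:input}

We assume an oracle that returns an independent sample from $\D_i$, and the ability to draw uniformly random integers from a given range. This is the weaker of the two access models in~\cite{DW}. The approximation scheme outputs the procedure of Sec~\ref{sec:mech} with its parameters $\eta$ and $r$, and our time bounds cover running that procedure on any bid profile. The revenue guarantee is an expectation over all of the sampling, so there is no separate failure probability.

If bids and samples are $L$-bit rationals, any polynomial-time linear programming algorithm gives a bit complexity that is also polynomial in $L$. The number of arithmetic operations can be bounded independently of $L$. The references are rounded, so all constraint coefficients have $O(\log r)$ bits, and unrounded numbers occur only in the objective. A linear program can be solved with a number of arithmetic operations polynomial in the bit size of its constraint matrix alone; see Tardos~\cite{Tardos}, and Vavasis and Ye~\cite{VY} for real-valued objectives. A basic optimal solution has rational entries of polynomial size, as Fact~\ref{fact:bvn} requires.

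\section{Ex-Post Individually Rational Payments}\label{app:expost}

A mechanism is {\em ex-post IR} if a truthful bidder never pays more than her value for the items she receives. We obtain this with the proportional payment rule of~\cite{DW}, applied to each realization of the program.

The solution that attains $V$ is feasible in the program defining $V_{-ia}$, so $P_{ia}\ge0$. Since $V_{-ia}\le V$, \eqref{eq:pay} also gives $P_{ia}\le v_{ia}\cdot\pi_{ia}$. Hence
$$\lambda_{ia}=\frac{P_{ia}}{v_{ia}\cdot\pi_{ia}}\in[0,1],$$
where $0/0$ is read as $0$. In place of $P_{ia}$, charge the bidder in slot $(i,a)$ the fraction $\lambda_{ia}$ of her reported value for the items she receives. This rule is ex-post IR.

Now let the other bidders be truthful, and condition on $Z$ as in the proof of Lemma~\ref{lem:bic}. For any report, $\lambda_{ia}$ is determined and the bidder's expected allocation is $\pi_{ia}$. Her expected payment is thus $\lambda_{ia}\,v_{ia}\cdot\pi_{ia}=P_{ia}$. So incentives and revenue are unchanged.

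\end{document}
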